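# Polynomial-time decomposition of a tensor into multilinear rank-$(M_r,N_r,\cdot)$ terms up to the parameter count

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decomposition of an $I\times J\times K$ tensor into $R$ terms of multilinear rank $(M_r,N_r,\cdot)$ can be unique only if $\sum M_rN_r\le IJ$. The known algebraic algorithm requires the much stronger conditions $\sum M_r\le I$ and $\sum N_r\le J$. We prove that, for random terms, the necessary condition is asymptotically sufficient both for uniqueness and for computation in polynomial time. Let $I$ and $J$ be of order $n$, let the block sizes be of a common order between $\operatorname{polylog}n$ and $n/\operatorname{polylog}n$, and let $K\ge R\operatorname{polylog}n$. If $\sum M_rN_r\le(1-\varepsilon)IJ$, then our algorithm finds the number of terms, their sizes, and the terms themselves to any accuracy. It is stable under white noise at a constant signal-to-noise ratio. For $n\times n\times n$ tensors the parameter count is reached once the block sizes exceed $\sqrt n\operatorname{polylog}n$. In this range, the gap between uniqueness and efficient computation that is conjectured for rank-1 terms does not exist.

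**Key words.** multilinear algebra, block term decomposition, overcomplete decomposition, generic uniqueness, random matrices

**AMS subject classifications.** 15A23, 15A69, 60B20, 68Q25

## 1. Introduction

Two questions decide whether a tensor decomposition can separate sources. The first is whether the tensor determines the terms. The second is whether the terms can be found efficiently.

For the canonical polyadic decomposition (CPD) the two answers appear to be far apart. An $n\times n\times n$ tensor determines up to order $n^2$ generic rank-1 terms [3]. Polynomial-time algorithms reach only about $n^{3/2}$ random terms [7, 16], and there is evidence that this barrier is real [22].

The block term decomposition (BTD) [5] allows terms of higher multilinear (ML) rank. Domanov, Vervliet, Evert, and De Lathauwer [9] answered both questions for ML rank-$(M_r,N_r,\cdot)$ terms when two factor matrices have full column rank. Their algorithm also discovers the block sizes. For $n\times n$ slices and $m\times m$ blocks, the rank assumption allows $n/m$ terms, whereas counting parameters allows nearly $(n/m)^2$.

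We show that $(1-\varepsilon)(n/m)^2$ random terms can be computed in polynomial time, again without knowledge of their number or sizes. The number of slices has to exceed the number of terms only by a polylogarithmic factor. More generally, factor matrices that are $\omega$ times overcomplete can be handled with $\omega^2\operatorname{polylog}n$ slices. The main results are Theorems 2.2 and 2.3, and the method is Algorithm 2.1.

### 1.1. Terminology and problem statement

We work over $\mathbb R$ unless stated otherwise. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The traceless part of a square matrix $X$ is $X^\circ$. The orthogonal projector onto $U$ is $\Pi_U$, and $\Pi_U^\perp=\mathrm{Id}-\Pi_U$.

Let $\mathcal T=\sum_{r=1}^R\mathcal T_r\in\mathbb R^{I\times J\times K}$ have frontal slices
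$$T_k=\sum_{r=1}^R A_rD_{r,k}B_r^T=AD_kB^T,\qquad A_r\in\mathbb R^{I\times M_r},\quad B_r\in\mathbb R^{J\times N_r},\tag{1.1}$$
where $A=[A_1\ \dots\ A_R]$, $B=[B_1\ \dots\ B_R]$, and $D_k=\operatorname{blockdiag}(D_{1,k},\dots,D_{R,k})$. "Block diagonal" always refers to this partition. The decomposition is *unique* if every decomposition of $\mathcal T$ with the same block sizes has the same terms up to order. It is *generically unique* if this holds for almost all factors and cores.

Let $U_r$ and $V_r$ be the column spaces of $A_r$ and $B_r$. Let $\mathsf K_{A,B}$ be the map $C\mapsto ACB^T$ on block diagonal matrices. Its range is $\mathcal W=\sum_r U_r\otimes V_r$. If this sum is not direct, the terms can be changed without changing $\mathcal T$. Hence uniqueness requires
$$\sum M_rN_r\le IJ.\tag{1.2}$$

Put
$$n=\min(I,J),\qquad m=\min_r\min(M_r,N_r),\qquad L=\log n,\qquad \omega=1+Rm/n .$$
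Fix $\kappa\ge1$ and $\varepsilon\in(0,1)$. Throughout the paper,
$$I,J\le\kappa n,\qquad M_r,N_r\le\kappa m,\qquad R\ge2,\qquad K\le n^3 .$$
The bound on $K$ only serves to keep all logarithms of order $L$.

The entries of the cores $D_{r,k}$ are independent $N(0,\sigma_r^2)$ variables with unknown $\sigma_r\in[1,\kappa]$. We observe $\widetilde{\mathcal T}=\mathcal T+\mathcal E$, where $\mathcal E$ is independent of $\mathcal T$ and has independent $N(0,\sigma^2)$ entries. The exact problem is the case $\sigma=0$. We call the factors *Gaussian* if the entries of $A$ and $B$ are independent $N(0,1/I)$ and $N(0,1/J)$ variables, independent of the cores.

Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ may depend on $\kappa$ and $\varepsilon$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cL^2}$ for some constant $c>0$.

### 1.2. Previous results

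1. Decomposition (1.1) was introduced in [5]. In [9] it is computed algebraically when $A$ and $B$ have full column rank. That result holds for generic cores and needs few slices, but it forces $\omega\le2$.
2. For ML rank-$(1,L_r,L_r)$ terms, uniqueness results and algorithms under weaker rank conditions are given in [8, 13, 23]. The methods of [13, 14] look for pieces of single terms in the range of an unfolding. In our setting, if $K\le\sum_{s\ne r}M_sN_s$, the span of the slices almost surely contains no nonzero element of $U_r\otimes V_r$.
3. For rank-1 terms of an $n\times n\times n$ tensor, algebraic algorithms cover Kruskal's range [19] and $(2-\varepsilon)n$ generic terms [15]. Random terms can be recovered up to $n^{3/2}/\operatorname{polylog}n$ [7, 10, 16]. Low-degree polynomials fail beyond $n^{3/2}$ in a closely related model [22]. The recent algorithm of [12] passes this threshold in superpolynomial time, and its running time becomes exponential at the parameter count.

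We use several ideas from earlier work.

- The operator $\sum_kT_k\otimes T_k$ is central in [7, 10], and its concentration is familiar from quantum expanders [17]. Up to sign, it is the off-diagonal block of $\mathbf M_{\mathcal T}^T\mathbf M_{\mathcal T}$, where $\mathbf M_{\mathcal T}$ is the matrix whose null space is computed in [9].
- Comparing a lifted matrix space with a copy whose indices are permuted goes back to [6, 11].
- Gaussian rounding after a norm truncation comes from [16, 18].
- Constraining the spectral norm of the factors during local refinement comes from [1].
- The uniqueness proof follows the tangent space approach of [3].

## 2. Uniqueness result and algorithm

### 2.1. Exact and noisy decomposition

Let $\delta=L^{-p}$, where $p$ is a large constant. Our conditions on the dimensions are
$$\sum M_rN_r\le(1-\varepsilon)IJ,\qquad K\ge\omega^2/\delta^2,\qquad m\le\delta^2n,\qquad R\le\delta^2n^2.\tag{2.1}$$

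A *family* is a tuple $S=(S_1,\dots,S_R)$ of symmetric matrices. We identify it with the map $x\mapsto Sx=\sum x_rS_r$, and $\|S\|$ is the norm of this map from the Euclidean to the Frobenius norm. We also put
$$\|S\|_{\rm row}=\|[S_1\ \dots\ S_R]\|=\Big\|\sum S_r^2\Big\|^{1/2}.$$
For four families, define an $R^2\times R^2$ matrix by
$$\Theta(Z^1,Z^2,Z^3,Z^4)_{(r,t),(s,u)}=\operatorname{tr}(Z^1_rZ^2_sZ^3_tZ^4_u).$$
Finally, set
$$P_r=\frac{(A_rA_r^T)^\circ}{\sqrt{M_r}},\qquad Q_r=\frac{(B_rB_r^T)^\circ}{\sqrt{N_r}},\qquad\lambda_r=\sigma_r^2\sqrt{M_rN_r}.$$

**Definition 2.1.** The pair $(A,B)$ is *$\alpha$-incoherent* if the following statements hold for all $r$, as do those obtained by exchanging the first two modes.

- **(I1)** $\|A_r^TA_r-\mathrm{Id}\|\le L^\alpha\delta$, $\ \|A\|^2\le L^\alpha\omega$, and $\|\sum x_sP_s\|\le L^\alpha\|x\|/\sqrt m$ for all $x$.
- **(I2)** The Gram matrix $P^TP=(\langle P_s,P_t\rangle)$ satisfies $\|P^TP-\mathrm{Id}\|\le L^\alpha\delta$.
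- **(I3)** $\|\Theta(P,P,P,P)-\sum_s\operatorname{tr}(P_s^4)(e_s\otimes e_s)(e_s\otimes e_s)^T\|\le L^\alpha\delta/m$.
- **(I4)** $\|\sum_{s\ne r}\lambda_s\langle Q_s,\Pi_{V_r}\rangle P_s\|\le L^\alpha\delta m/\sqrt\omega$.
- **(I5)** For block diagonal $C$ we have $\frac\varepsilon4\|C\|_F\le\|ACB^T\|_F\le3\|C\|_F$. If the $r$th block of $C$ vanishes, then also $\|\Pi_{U_r}^\perp ACB^T\Pi_{V_r}^\perp\|_F\ge\frac\varepsilon4\|C\|_F$.

Our first theorem concerns fixed factor matrices.

**Theorem 2.2.** *Fix $\alpha\ge0$. Let $p$ be sufficiently large in terms of $\alpha$, and let $n$ be sufficiently large. Assume that*

1. *the dimensions satisfy (2.1);*
2. *$(A,B)$ is $\alpha$-incoherent;*
3. *$\sigma^2\le c_0\,\omega m/n$, where $c_0=c_0(\kappa,\varepsilon)>0$ is sufficiently small.*

*Then w.o.p. Algorithm 2.1 finds $R$ and all pairs $(M_r,N_r)$. After $t$ iterations, and up to order, the terms that it returns satisfy*
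$$\Big(\sum_r\|\widehat{\mathcal T}_r-\mathcal T_r\|_F^2\Big)^{1/2}\lesssim\|\mathcal E\|_F+2^{-t}n^3.\tag{2.2}$$
*The running time is polynomial in $n$ and $t$.*

*Proof.* See section 4. ∎

The signal-to-noise ratio $\mathbb E\|\mathcal T\|_F^2/\mathbb E\|\mathcal E\|_F^2$ is of order $Rm^2/(n\sigma)^2$. So assumption 3 holds once this ratio exceeds a constant.

**Theorem 2.3.** *There is an absolute constant $\alpha$ such that, for sufficiently large $p$ and $n$, conditions (2.1) imply the following.*

1. *Gaussian factors are $\alpha$-incoherent w.o.p., so that Theorem 2.2 applies to them.*
2. *Decomposition (1.1) is generically unique over $\mathbb R$ and over $\mathbb C$.*

*Proof.* See section 5. ∎

Inequality (1.2) gives $R\lesssim n^2/m^2$ and hence $\omega^2\lesssim R$. This yields the first of the following corollaries. The second is a direct substitution in (2.1).

**Corollary 2.4.** *Let the factors be Gaussian, $\delta^{-2}\le m\le\delta^2n$, and $K\ge R/\delta^3$. If $\sum M_rN_r\le(1-\varepsilon)IJ$, then the decomposition is almost surely unique, and w.o.p. it is computed in polynomial time. If $\sum M_rN_r>IJ$, then it is not unique.*

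**Corollary 2.5.** *Let $I=J=K=n$ and $M_r=N_r=m\le\delta^2n$, and let the factors be Gaussian. The decomposition is almost surely unique, and w.o.p. it is computed in polynomial time, if*
$$R\le\min\Big\{\frac{\delta n^{3/2}}{2m},\ (1-\varepsilon)\frac{n^2}{m^2}\Big\}.$$
*For $m\ge2\sqrt n/\delta$ this bound is optimal up to the factor $1-\varepsilon$.*

For $m=1$, Corollary 2.5 gives the known range for the CPD.

### 2.2. Implementation

Let $\ell=\lceil L\rceil+2$. Split the slices into batches $0,\dots,\ell+5$ of nearly equal size. For symmetric $Y$ define
$$\Phi_j(Y)=\Big(\operatorname*{avg}_{k\in\text{batch }j}\widetilde T_kY^\circ\widetilde T_k^T\Big)^\circ .$$
Let $\operatorname{Flat}(S^0,\theta)$ denote a family $S$ that minimizes $\|S\|_{\rm row}$ subject to $\|S-S^0\|\le\theta\|S^0\|$.

**Algorithm 2.1.** *Input:* $\widetilde{\mathcal T}$, $\delta$, and an iteration count $t$.

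1. Put $\mu=\|\Phi_0\|$. Let $R$ be the number of singular values of $\Phi_0$ above $\mu/L$. Let $S^0$ consist of the corresponding right singular vectors, each divided by its singular value. Put $S=\operatorname{Flat}(S^0,\delta^{1/2})$.
2. Put $Z^j=\Phi_jS$ for $j=1,\dots,4$. Let $G^0$ consist of the $R$ dominant right singular vectors of $\Theta(Z^1,Z^2,Z^3,Z^4)$, reshaped as $R\times R$ matrices and symmetrized. Put $G=\operatorname{Flat}(G^0,\delta^{1/3})$.
3. Repeat the following $n^3$ times. Draw $g\sim N(0,\mathrm{Id}_R)$ and let $x$ be a top unit eigenvector of $Gg$. If the two largest eigenvalues of $\sum_s(x^TG_sx)G_s$ differ by at least $1/20$, store its top unit eigenvector, unless it has inner product of modulus above $1/2$ with a stored vector.
4. For each stored vector $x$, let $F$ be the spectral projector of $Z^1x$ for the eigenvalues of modulus above $1/(L\sqrt\mu)$. For $j=5,\dots,\ell+4$, form alternately $X=\Phi_j^T(F)$ and $X=\Phi_j(F)$, and replace $F$ by the spectral projector of $X$ for the eigenvalues above $\|X\|/2$. The last projectors in modes 1 and 2 give orthonormal bases $\widehat A_r$ and $\widehat B_r$, and hence $M_r$, $N_r$, and $\omega$.
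5. Put $\eta=\delta^{1/2}/\sqrt\omega$ and $\tau=\delta^{-1/8}\sqrt\omega$. Let $\mathcal C$ be the convex set of pairs $(A',B')$ such that
$$\widehat A_r^TA_r'=\mathrm{Id},\qquad\|A'_r-\widehat A_r\|\le\eta\quad\text{for all }r,\qquad\|A'\|\le\tau,$$
and likewise for $B'$. Choose $(A^0,B^0)\in\mathcal C$ and fit block diagonal cores $C_k^0$ to the last batch by least squares.
6. For $z=(A',B',(C_k))$ put $f(z)=(A'C_kB'^T)_k$, with $k$ in the last batch. Let $\mathsf J_0$ be the derivative of $f$ at $z^0=(A^0,B^0,(C_k^0))$, restricted to directions that preserve the equations defining $\mathcal C$. Starting from $z^0$, repeat $t$ times: add $\mathsf J_0^\dagger((\widetilde T_k)_k-f(z))$ to $z$, and project $(A',B')$ onto $\mathcal C$.
7. Fit cores to all $K$ slices by least squares and return the terms.

Every step is an eigenvalue problem, a least squares problem, or a semidefinite program of polynomial size. We count real arithmetic operations and describe these subproblems as solved exactly. Inverse polynomial accuracy suffices in steps 1–5, and accuracy $2^{-t}n^{-O(1)}$ suffices in steps 6 and 7. We have not optimized the exponents and report no numerical experiments.

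## 3. Auxiliary results

We write $x\prec y$ if $x\le L^{c}y$ w.o.p., where $c$ may depend on $\alpha$ but not on $p$. For large $p$, such a factor $L^c$ is absorbed by any of the fixed positive powers of $\delta$ used below. Polynomially many such bounds hold simultaneously.

Put $\beta^2=\omega/m$ and $\zeta^2=\beta^2/n=R/n^2+1/(mn)$. By (2.1),
$$\zeta\lesssim\delta,\qquad m\zeta\lesssim1,\qquad\omega/n=m\zeta^2\lesssim\delta.\tag{3.1}$$

For any family $S$ and matrix $W$ we have $\|SW\|_{\rm row}\le\|S\|_{\rm row}\|W\|$. Taking traceless parts at most doubles $\|S\|_{\rm row}$.

Under (I1), the eigenvalues of $P_r$ are $(1+o(1))M_r^{-1/2}$ on $U_r$ and $O(\sqrt m/n)$ on $U_r^\perp$. Thus $\sum P_r^2\preceq O(1/m)(AA^T+\mathrm{Id})$, and
$$\operatorname{tr}P_r^4\asymp1/m,\qquad\|P\|_{\rm row}\prec\beta.\tag{3.2}$$
The same holds for $Q$.

The first lemma collects known inequalities. For a random matrix $H$, let $v(H)^2$ be the maximum of $\mathbb E\|(H-\mathbb EH)x\|^2$ and $\mathbb E\|(H-\mathbb EH)^Ty\|^2$ over unit vectors $x$ and $y$.

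**Lemma 3.1.** *Consider matrices of size $n^{O(1)}$ whose entries are polynomials of bounded degree in Gaussian variables.*

1. *For deterministic $b$, we have $\|H\|\prec b$ if and only if $\mathbb E\|H\|^2\le L^{O(1)}b^2$.*
2. *Let $H=\sum_{k=1}^qH_k$ with independent summands, $q\le n^{O(1)}$, and $\|H_k\|\prec b$. Then $\|H-\mathbb EH\|\prec v(H)+b$. In particular, $\|H-\mathbb EH\|\prec\sqrt q\,b$.*
3. *A centered Gaussian $d_1\times d_2$ matrix satisfies $\mathbb P(\|H\|\ge s)\le(d_1+d_2)e^{-s^2/(2v(H)^2)}$.*

*Proof.* Polynomials of degree $d$ with values in a normed space satisfy $(\mathbb E\|H\|^s)^{1/s}\le c_ds^{d/2}(\mathbb E\|H\|^2)^{1/2}$ for $s\ge2$ [4, section 3.2]. Item 1 follows from Markov's inequality with $s=L^2$ and from the Paley–Zygmund inequality.

By [21, Theorem II],
$$(\mathbb E\|H-\mathbb EH\|^2)^{1/2}\lesssim\sqrt L\,v(H)+L\big(\mathbb E\max_k\|H_k-\mathbb EH_k\|^2\big)^{1/2}.$$
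Together with the moment inequality, this gives item 2. Item 3 is the bound for Gaussian series in [20]. ∎

The norm of $\Theta$ is invariant under cyclic shifts of its arguments. The next lemma describes its dependence on the first argument.

**Lemma 3.2.** *Let $\|Z^j\|\le2$ and $\|Z^j\|_{\rm row}\le b$ for $j=2,3,4$. Let $\chi$ be the norm of the block matrix with $(t,s)$ block $Z_s^2Z_t^3$. For $c\in\mathbb R^{R\times R}$ with $\|c\|_F=1$, put*
$$X_t=\sum_{s,u}c_{su}Z_s^2Z_t^3Z_u^4,\qquad Y_{rsu}=\sum_tc_{rt}Z_s^2Z_t^3Z_u^4 ,$$
*so that $(\Theta c)_{rt}=\operatorname{tr}(Z_r^1X_t)$ and $(\Theta^Tc)_{su}=\sum_r\operatorname{tr}(Z_r^1Y_{rsu})$. Then*
$$\chi\le\min(4,b^2),\qquad\sum_t\|X_t\|_F^2\le4\chi^2,\qquad\sum_{r,s,u}\|Y_{rsu}\|_F^2\le4b^4,\qquad\|\Theta\|\le2\chi\|Z^1\|.$$

*Proof.* Let $(x_t)$ and $(y_s)$ be unit block vectors. The sum $\sum_{s,t}\langle Z_s^2x_t,Z_t^3y_s\rangle$ is at most $b^2$ by the Cauchy–Schwarz inequality. It is also the inner product of the third-order tensors $\sum_sZ_s^2\otimes y_s$ and $\sum_tx_t\otimes Z_t^3$, each of norm at most 2. This bounds $\chi$.

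The stack $(X_t)_t$ is the block matrix applied to the stack $(\sum_uc_{su}Z_u^4)_s$, which has Frobenius norm at most 2. This gives the second and fourth bounds. For the third, use $\sum_{s,u}\|Z_s^2XZ_u^4\|_F^2\le b^4\|X\|_F^2$ with $X=\sum_tc_{rt}Z_t^3$, and sum over $r$. ∎

## 4. Proof of Theorem 2.2

In this section $A$ and $B$ are fixed. Each batch has $\gtrsim K/L$ slices, so the batch size can be replaced by $K$ in estimates with $\prec$.

An observed slice, denoted here by $T$, is a centered Gaussian matrix. Its covariance $\Sigma$ satisfies $\|\Sigma\|\lesssim1$ by (I5). By (I1) and Lemma 3.1,
$$\|\mathbb E\,TT^T\|,\quad\|\mathbb E\,T^TT\|,\quad\|T\|^2\ \prec\ \omega m.\tag{4.1}$$
A quadratic form in $\operatorname{vec}T$ with matrix $H$ has variance at most $2\|\Sigma^{1/2}H\Sigma^{1/2}\|_F^2$. Hence, for arbitrary $X,X_r$ and symmetric $Y,Y_r$,
$$\operatorname{Var}\operatorname{tr}(XTYT^T)\lesssim\mathbb E\|XTY\|_F^2,\qquad\operatorname{Var}\sum_r\operatorname{tr}(X_rTY_rT^T)\lesssim\Big\|\sum_rY_r\otimes X_r\Big\|_F^2.\tag{4.2}$$
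Direct computation gives the mean of $\Phi_j$, to which white noise does not contribute. With Lemma 3.1(2) we obtain
$$\overline\Phi:=\mathbb E\Phi_j=P\operatorname{diag}(\lambda)Q^T,\qquad\|\Phi_j-\overline\Phi\|\prec\omega m/\sqrt K\le\delta m.\tag{4.3}$$

**Lemma 4.1.** *W.o.p. step 1 finds $R$, and $\mu\asymp m$. Moreover, there are orthonormal bases $(o_r)$ and $(w_r)$ of $\mathbb R^R$ such that*
$$\|Z^1o_r-P_r\|_F\lesssim\delta^{1/2},\qquad\|G-G^*\|\lesssim\delta^{1/3},\qquad\|G\|_{\rm row}\le1,$$
*where the family $G^*$ is defined by $G^*w_r=o_ro_r^T$.*

*Proof.* By (I2), $\overline\Phi$ has rank $R$ and its nonzero singular values are of order $m$. So (4.3) gives the claims about $R$ and $\mu$.

It also shows that $S^0$ differs from its projection onto the range of $Q$ by $\prec\delta/m$. This projection is therefore feasible in step 1, and it equals $QW_0$ with $\|W_0\|\lesssim1/m$. By (3.2),
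$$\|S\|\lesssim1/m,\qquad\|S\|_{\rm row}\prec\beta/m.\tag{4.4}$$
We may replace $S$ by its traceless part, since this affects neither (4.4) nor the $Z^j$.

Put $\overline Z=\overline\Phi S=PW$. This map is within $O(\delta^{1/2})$ of the isometry $\Phi_0S^0$. By (I2), $W$ is within $O(\delta^{1/2})$ of an orthogonal matrix, whose rows we call $o_r^T$.

Condition on batch 0. By (4.1), (4.4), and Lemma 3.1(2),
$$\|Z^j-\overline Z\|\prec\delta,\qquad\|Z^j-\overline Z\|_{\rm row}\prec\delta\beta .$$
This proves the bound on $Z^1o_r$. It also shows that $\overline Z,Z^1,\dots,Z^4$ have norm at most 2 and row norm $\prec\beta$.

In $\Theta(Z^1,Z^2,Z^3,Z^4)$, replace the arguments by $\overline Z$ one at a time. After a cyclic shift, each difference has first argument $Z^j-\overline Z$, and its other three arguments are independent of batch $j$. Condition on these three. The difference is then a centered average of independent copies of
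$$H=\Theta\big(((TS_rT^T)^\circ)_r,\ \cdot\ ,\ \cdot\ ,\ \cdot\ \big).$$
Lemma 3.2 gives $\|H\|\prec\beta^2\|T\|^2\|S\|\prec\omega^2/m$. With the notation of that lemma, (4.1) and (4.2) give
$$\mathbb E\|(H-\mathbb EH)c\|^2\lesssim\sum_{r,t}\mathbb E\|X_t^\circ TS_r\|_F^2\prec\|S\|_{\rm row}^2\,\omega m\sum_t\|X_t\|_F^2\prec\frac{\omega^2}{m^2},$$
$$\mathbb E\|(H-\mathbb EH)^Tc\|^2\lesssim\|S\|^2\sum_{r,s,u}\|Y_{rsu}\|_F^2\prec\frac{\omega^2}{m^4}.$$
By Lemma 3.1(2), each difference has norm $\prec\omega/(m\sqrt K)+\omega^2/(mK)\lesssim\delta/m$.

We have $\Theta(\overline Z,\overline Z,\overline Z,\overline Z)=(W\otimes W)^T\Theta(P,P,P,P)(W\otimes W)$. So (I3) yields
$$\Big\|\Theta(Z^1,Z^2,Z^3,Z^4)-\sum_r\operatorname{tr}(P_r^4)(o_r\otimes o_r)(o_r\otimes o_r)^T\Big\|\lesssim\frac{\delta^{1/2}}m.$$
By (3.2), $G^0$ is within $O(\delta^{1/2})$ of an isometry $G^*$ onto the span of the $o_ro_r^T$. This isometry is feasible in step 2, and $\|G^*\|_{\rm row}=1$. ∎

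**Lemma 4.2.** *W.o.p. step 3 stores exactly $R$ vectors, one within $O(\delta^{1/3})$ of $\pm o_r$ for each $r$.*

*Proof.* For every unit vector $x$,
$$\Big\|\sum_s(x^TG_sx)G_s-\sum_s\langle x,o_s\rangle^2o_so_s^T\Big\|\lesssim\delta^{1/3}.\tag{4.5}$$
So every vector that passes the gap test is within $O(\delta^{1/3})$ of some $\pm o_r$. It remains to show that every $r$ occurs.

Put $y_s=\langle g,w_s\rangle$. We have $\sum_t\|(Gw_t)o_s\|^2\le1$ and $\|(Gw_s)o_s-o_s\|\lesssim\delta^{1/3}$. Hence $\mathbb E\|(Gg)o_s-y_so_s\|^2\lesssim\delta^{1/3}$, and w.o.p.
$$\|(Gg)o_s-y_so_s\|=o(1)\quad\text{for all }s.\tag{4.6}$$

Fix $r$. The events $y_r\ge2.2\sqrt L$ and $\|G(g-y_rw_r)\|\le2\sqrt L$ are independent. By Lemma 3.1(3), the second has probability at least $1-2R/n^2$. So both events and (4.6) hold with probability at least $n^{-5/2}$.

In that case the top eigenpair $(\xi,x)$ of $Gg$ satisfies
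$$y_r-o(1)\le\xi\le y_r\big(\langle x,o_r\rangle^2+o(1)\big)+2\sqrt L .$$
Thus $\langle x,o_r\rangle^2\ge1/11-o(1)$. For $s\ne r$, (4.6) gives $y_s\le2\sqrt L+o(y_r)$ and $(\xi-y_s)\langle x,o_s\rangle=o(1)$. Thus $\langle x,o_s\rangle=o(1)$. By (4.5), the trial passes the test and produces a vector near $\pm o_r$. Among $n^3$ trials this happens w.o.p. for every $r$. ∎

**Lemma 4.3.** *Let $\eta_0=\delta/\sqrt\omega$. W.o.p. step 4 finds all $M_r$ and $N_r$, and*
$$\|\widehat A_r\widehat A_r^T-\Pi_{U_r}\|\prec\eta_0,\qquad\|\widehat B_r\widehat B_r^T-\Pi_{V_r}\|\prec\eta_0 .$$

*Proof.* For the $r$th stored vector, $\|Z^1x\mp P_r\|_F\lesssim\delta^{1/3}$. The eigenvalues of $\pm P_r$ are at distance $\gtrsim1/(L\sqrt m)$ from the thresholds $\pm1/(L\sqrt\mu)$. Expanding in the two eigenbases, we see that the initial projector satisfies
$$\|F-\Pi_{U_r}\|_F\lesssim L\sqrt m\,\delta^{1/3}=o(\delta^{1/4}\sqrt m).$$

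We analyze an update with $\Phi_j$. Updates with $\Phi_j^T$ are symmetric. Suppose that $\|F-\Pi_{V_r}\|_F=\rho\sqrt m$ with $\rho\le\delta^{1/4}$, and write
$$\Phi_j(F)=\lambda_r\langle Q_r,F\rangle P_r+\Delta_1+\Delta_2,\qquad\Delta_1=\sum_{s\ne r}\lambda_s\langle Q_s,F-\Pi_{V_r}\rangle P_s .$$
The first term has eigenvalues $(1+o(1))\sigma_r^2N_r$ on $U_r$ and $o(m)$ on $U_r^\perp$.

We have $\Delta_1=Py$ with $y_r=0$ and $\|y\|\lesssim m^{3/2}\rho$. Thus (I1) gives $\|\Delta_1\|\prec m\rho$. Applying (I3) to the vector $y\otimes e_r$ gives
$$\|\Delta_1\Pi_{U_r}\|_F^2\lesssim m\operatorname{tr}(\Delta_1^2P_r^2)\prec\delta\|y\|^2\lesssim\delta m^3\rho^2 .$$

The matrix $\Delta_2$ is the sum of the matrix in (I4) and $(\Phi_j-\overline\Phi)(F)$. The projector $F$ is independent of batch $j$. For $H=TF^\circ T^T$ we have $\|H\|\prec\omega m$. Apply (4.2) with $X=xe_i^T$, where $x$ is a unit vector, and sum over $i$. This gives $v(H)^2\lesssim\mathbb E\|TF^\circ\|_F^2\prec\omega m^2$. Therefore
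$$\|\Delta_2\|\prec m\eta_0+m\sqrt{\omega/K}+m\omega/K\lesssim m\eta_0 .$$

It follows that the new projector $F'$ has rank $M_r$. The Davis–Kahan $\sin\Theta$ theorem, with residual $(\Delta_1+\Delta_2)\Pi_{U_r}$ and a gap of order $m$, gives
$$\|F'-\Pi_{U_r}\|_F/\sqrt m\prec\delta^{1/2}\rho+\eta_0,\qquad\|F'-\Pi_{U_r}\|\prec\rho+\eta_0 .$$
So each update replaces $\rho$ by at most $\rho/3+L^c\eta_0$, with the same $c$ at every update. After $\lceil L\rceil$ updates we have $\rho\prec\eta_0$. The last two updates then give the two spectral norm bounds. ∎

We now condition on all batches except the last. Put
$$A_r^*=A_r(\widehat A_r^TA_r)^{-1},\qquad B_r^*=B_r(\widehat B_r^TB_r)^{-1},$$
where the star is a label. Define block diagonal $C_k^*$ by $T_k=A^*C_k^*B^{*T}$, and let $z^*=(A^*,B^*,(C_k^*))$. These changes of basis have singular values $1+o(1)$. By Lemma 4.3 and (I1), $(A^*,B^*)\in\mathcal C$.

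For block diagonal $C$ and partitioned $X,Y$ we have $\|XCY^T\|_F\le\max_r\|X_r\|\,\|C\|_F\|Y\|$. Hence
$$\|\mathsf K_{A',B'}-\mathsf K_{A^*,B^*}\|\le4\eta\tau=o(1)\qquad\text{for all }(A',B')\in\mathcal C.\tag{4.7}$$
By (I5), all these maps are injective with singular values of order 1.

For a stack of matrices write $|C|^2=\operatorname{avg}_k\|C_k\|_F^2$. A direction $h=(X,Y,(\Delta_k))$ is *admissible* if $\widehat A_r^TX_r=0$, $\widehat B_r^TY_r=0$, and the $\Delta_k$ are block diagonal. Put
$$|h|^2=m\|X\|_F^2+m\|Y\|_F^2+|\Delta|^2 .$$
The derivative of $f$ at $z^*$ is
$$\mathsf J_*h=(XC_k^*B^{*T}+A^*C_k^*Y^T+A^*\Delta_kB^{*T})_k .$$

**Lemma 4.4.** *W.o.p., for all admissible $h$ and all $z$ with factors in $\mathcal C$,*

1. $|f(z)-f(z^*)-\mathsf J_*(z-z^*)|\le o(1)|z-z^*|$;
2. $|(\mathsf J_0-\mathsf J_*)h|\lesssim(\sigma+o(1))|h|$;
3. $|\mathsf J_*h|\gtrsim|h|$.

*Proof.* We begin with two estimates. Let $C_k$ be independent copies of a centered Gaussian block diagonal matrix with covariance at most $\nu^2\mathrm{Id}$. Then $\|C_k\|\prec\nu\sqrt m$.

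First, fix $Y$ with $\|Y\|\lesssim\tau$. For a unit block vector $x$,
$$\mathbb E\|YC_k^Tx\|^2\le\nu^2\sum_r\|Y_r\|_F^2\|x_r\|^2\lesssim\nu^2m\max_r\|Y_r\|^2 .$$
By Lemma 3.1(2), the average of $C_kY^TYC_k^T$ deviates from its mean by $\prec\nu^2m\tau^2/\sqrt K\le\nu^2m\delta^{3/4}$. Hence w.o.p.
$$|XCY^T|\lesssim\nu\sqrt m\,\big(\max_r\|Y_r\|+o(1)\big)\|X\|_F\qquad\text{for all }X.\tag{4.8}$$
The same holds with the roles of $X$ and $Y$ exchanged.

Second, the average of $C_k\otimes C_k$ deviates from its mean by $\prec\nu^2m/\sqrt K$. Hence, simultaneously for all $X$ and $Y$,
$$|XCY^T|^2\le\nu^2\sum_r\|X_r\|_F^2\|Y_r\|_F^2+\frac{L^{O(1)}\nu^2m}{\sqrt K}\|X^TX\|_F\|Y^TY\|_F .$$
Consequently,
$$|XCY^T|^2\le o(\nu^2m)(\|X\|_F^2+\|Y\|_F^2)\quad\text{whenever }\max_r\|Y_r\|\lesssim\eta\text{ and }\|X\|,\|Y\|\lesssim\tau.\tag{4.9}$$

*Item 1.* Write $z-z^*=(X,Y,\Delta)$. The remainder is
$$(\mathsf K_{A',B'}-\mathsf K_{A^*,B^*})\Delta_k+XC_k^*Y^T .$$
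Apply (4.7) and (4.9).

*Item 2.* With $E_k$ the noise slices,
$$C_k^0-C_k^*=\mathsf K_{A^0,B^0}^\dagger\big((\mathsf K_{A^*,B^*}-\mathsf K_{A^0,B^0})C_k^*+E_k\big).$$
These are independent centered Gaussian matrices with $\nu\lesssim\sigma+o(1)$. The part of $(\mathsf J_0-\mathsf J_*)h$ that involves $X$ is
$$X(C_k^0-C_k^*)B^{0T}+XC_k^*(B^0-B^*)^T,$$
and (4.8) bounds both terms. The part that involves $Y$ is symmetric. The part that involves $\Delta$ is bounded by (4.7).

*Item 3.* We first show that
$$\|\Pi_{\mathcal W}^\perp Z\|_F\gtrsim\|Z\|_F\qquad\text{for }Z\in(U_r^\perp\otimes V_r)\oplus(U_r\otimes V_r^\perp).\tag{4.10}$$
Write $Z=\sum_sA_sH_sB_s^T+Z'$ with $Z'=\Pi_{\mathcal W}^\perp Z$. Multiplication by $\Pi_{U_r}^\perp$ on the left and $\Pi_{V_r}^\perp$ on the right annihilates $Z$ and the $r$th summand. So (I5) gives $\sum_{s\ne r}\|H_s\|_F^2\lesssim\|Z'\|_F^2$. Since $Z$ is orthogonal to $U_r\otimes V_r$, we get $\|Z\|_F\le\|Z-A_rH_rB_r^T\|_F\lesssim\|Z'\|_F$. This proves (4.10).

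Now consider the quadratic form
$$q(X,Y)=|\Pi_{\mathcal W}^\perp(XC^*B^{*T}+A^*C^*Y^T)|^2\le|\mathsf J_*h|^2 .$$
The blocks of $C_k^*$ are independent, with covariance at least $\frac12\mathrm{Id}$. With $H$ ranging over the $M_r\times N_r$ matrix units,
$$\mathbb Eq(X,Y)\ge\frac12\sum_r\sum_H\|\Pi_{\mathcal W}^\perp(X_rHB_r^{*T}+A_r^*HY_r^T)\|_F^2 .$$
On the right we may replace $X_r$ and $Y_r$ by $\Pi_{U_r}^\perp X_r$ and $\Pi_{V_r}^\perp Y_r$. By admissibility and Lemma 4.3, this changes their norms by a factor $1-o(1)$. Thus (4.10) gives $\mathbb Eq\gtrsim m(\|X\|_F^2+\|Y\|_F^2)$.

The form $q$ is an average of independent forms of norm $\prec\omega m$. So $\|q-\mathbb Eq\|\prec\delta m$, and
$$m(\|X\|_F^2+\|Y\|_F^2)\lesssim|\mathsf J_*h|^2 .$$
Finally, (I5) and (4.8) give $|\Delta|\lesssim|\mathsf J_*h|+\sqrt m(\|X\|_F+\|Y\|_F)\lesssim|\mathsf J_*h|$. ∎

*Proof of Theorem 2.2.* Lemmas 4.1–4.3 give the number and the sizes of the terms. Since $\omega m/n\lesssim1$, a small $c_0$ makes $\sigma$ a small constant. By Lemma 4.4, $\mathsf J_0$ is then injective on admissible directions and $\|\mathsf J_0^\dagger\|\lesssim1$ in the norms $|\cdot|$.

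Before the projection in step 6, the new error is
$$\mathsf J_0^\dagger\big(\mathsf J_0(z-z^*)+f(z^*)-f(z)+E\big).$$
By Lemma 4.4, its norm is at most $\frac12|z-z^*|+O(|E|)$. The projection does not increase the error, because $\mathcal C$ is convex and contains $(A^*,B^*)$. Also $|z^0-z^*|\prec n$, and w.o.p. $|E|\lesssim\|\mathcal E\|_F/\sqrt K$. So after $t$ iterations, $X=A'-A^*$ and $Y=B'-B^*$ satisfy
$$\sqrt{Km}\,(\|X\|_F+\|Y\|_F)\lesssim\|\mathcal E\|_F+2^{-t}n^3.\tag{4.11}$$

For step 7, let averages run over all $K$ slices. Estimates (4.8) and (4.9) hold for the cores $D_k$, with $A$ or $B$ as the fixed matrix in (4.8). They are uniform in their free arguments, so they survive the change of basis to $A^*,B^*,C_k^*$. By (4.7), the least squares cores satisfy
$$|C-C^*|\lesssim|\widetilde T-A'C^*B'^T|\lesssim|E|+\sqrt m(\|X\|_F+\|Y\|_F).$$
The error in slice $k$ of term $r$ is
$$A'_r(C_{r,k}-C_{r,k}^*)B_r'^T+X_rC_{r,k}^*B_r'^T+A_r^*C_{r,k}^*Y_r^T .$$
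By Lemma 3.1(2), the averages over $k$ of $D_{r,k}D_{r,k}^T$ and $D_{r,k}^TD_{r,k}$ have norm $O(m)$. Summing the squared errors and using (4.11) gives (2.2). ∎

## 5. Proof of Theorem 2.3

Let the factors be Gaussian. Then $P_r=M_r^{-1/2}\sum_a(aa^T)^\circ$, where $a$ runs over the columns of $A_r$. The summands are independent and centered. For every fixed matrix $X$,
$$\mathbb E\langle P_r,X\rangle^2\le2\|X\|_F^2/n^2,\qquad\text{and hence}\qquad\|\mathbb EP_r^2\|\lesssim1/n.\tag{5.1}$$

We use the following standard decoupling argument. Consider a matrix, or block matrix, whose rows and columns are labelled by one or two indices from $\{1,\dots,R\}$. Keeping only the entries in which two specified indices agree does not increase the norm, since it selects a submatrix or a block diagonal part. Hence keeping only the entries with a given pattern of equalities and inequalities increases the norm by at most a constant factor.

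Suppose that in this pattern one index is *isolated*, that is, different from all the others. The resulting matrix is then a constant multiple of an average over subsets $\Gamma\subseteq\{1,\dots,R\}$. The term for $\Gamma$ keeps the entries with the isolated index in $\Gamma$ and all other indices outside $\Gamma$. By Lemma 3.1(1), it suffices to bound the corresponding submatrix of the original matrix for each fixed $\Gamma$. We do this conditionally on the $A_s$ with $s\notin\Gamma$.

**Lemma 5.1.** *Conditions (I1), (I2), and (I4) hold w.o.p. with an absolute constant $\alpha$.*

*Proof.* The usual singular value bounds for Gaussian matrices give $\|A_r^TA_r-\mathrm{Id}\|\prec\sqrt{m/n}\le\delta$. With a union bound over the at most $R^j$ sets of size $j$, they also give
$$\|[A_s]_{s\in\Gamma}\|^2\prec1+|\Gamma|m/n\quad\text{simultaneously for all }\Gamma .$$
In particular, $\|A\|^2\prec\omega$. Moreover, uniformly over unit vectors $u$, the $j$th largest of the numbers $\|A_s^Tu\|^2$ is $\prec1/j+m/n$. Thus $\sum_s(u^TP_su)^2\prec(1+Rm^2/n^2)/m\lesssim1/m$, which completes (I1).

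By (5.1) and Lemma 3.1(2), $\|P\|\prec1$. By (I1), $\big|\|P_r\|_F^2-1\big|\prec\delta$. The matrix $(\langle P_r,P_s\rangle)_{r\in\Gamma,s\notin\Gamma}$ has conditionally independent centered rows. By (5.1), its parameter $v$ and the norms of its rows are $\prec\sqrt R/n\le\delta$. Decoupling gives (I2).

For $s\ne r$, (5.1) applied to $Q_s$ gives $|\langle Q_s,\Pi_{V_r}\rangle|\prec\sqrt m/n$. Conditionally on $B$, the matrix in (I4) is a sum of independent centered matrices. By Lemma 3.1(2) and (3.1), its norm is
$$\prec m\cdot\frac{\sqrt m}n\Big(\sqrt{\frac Rn}+\frac1{\sqrt m}\Big)\lesssim\frac{m\sqrt\omega}n\lesssim\frac{\delta m}{\sqrt\omega}.\qquad∎$$

**Lemma 5.2.** *Condition (I3) holds w.o.p. with an absolute constant $\alpha$.*

*Proof.* By Lemma 5.1 and (3.2), w.o.p. every subfamily of $P$ has norm at most 2 and row norm $\prec\beta$. Let $a$ be a column of some $A_r$ with $r\in\Gamma$. The matrix $H_a=[P_sa]_{s\notin\Gamma}$ is conditionally Gaussian, and Lemma 3.1(3) gives
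$$\|H_a\|^2\prec1/n+\zeta^2.\tag{5.2}$$

*(i) The block matrix with $(t,s)$ block $P_sP_t$ has norm $\chi\prec1/m$.* Its diagonal blocks have norm $O(1/m)$. For the rest, decouple with $t\in\Gamma$ and $s\notin\Gamma$. For unit block vectors $x$ and $y$, (5.1) gives
$$\mathbb E\sum_t\Big\|\sum_sP_sP_ty_s\Big\|^2\le\frac{2R}{n^2}\Big\|\sum_sP_s\otimes y_s\Big\|_F^2\lesssim\zeta^2,$$
$$\mathbb E\sum_s\Big\|\sum_tP_tP_sx_t\Big\|^2\lesssim\frac1n\sum_{s,t}\|P_sx_t\|^2\prec\zeta^2 .$$
The summand that belongs to a single column $a$ has norm $\prec m^{-1/2}(\|H_a\|+\beta/n)\prec\zeta$. So Lemma 3.1(2) bounds the off-diagonal part by $\prec\zeta\lesssim1/m$.

*(ii) Patterns of $\Theta(P,P,P,P)$ with an isolated index.* By cyclic symmetry we may take $r\in\Gamma$ and $s,t,u\notin\Gamma$. By (5.1), Lemma 3.2, and (i), this submatrix has
$$v^2\prec\frac{R\chi^2+\beta^4}{n^2}\prec\frac{\zeta^2}{m^2}+\zeta^4\lesssim\frac{\delta^2}{m^2}.$$
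The summand that belongs to a single column $a$ has norm at most
$$2\max_{\|c\|_F=1}\Big\|\sum_{s,u}c_{su}P_u(aa^T)^\circ P_s\Big\|_F\prec\|H_a\|^2+\frac\beta n\prec\frac1n+\zeta^2\lesssim\frac\delta m.$$
Lemma 3.1(2) bounds all these patterns by $\prec\delta/m$.

*(iii) The patterns $r=s\ne t=u$ and $r=u\ne s=t$.* Each has at most one nonzero entry in every row and column. By (5.1), this entry is $\|P_rP_t\|_F^2\prec1/n\le\delta/m$.

*(iv) The pattern $r=t\ne s=u$.* Condition on $P_r$ and write
$$\operatorname{tr}(P_rP_sP_rP_s)=\frac1{M_s}\sum_{a,b}\varphi(a,b),\qquad\varphi(a,b)=\operatorname{tr}\big(P_r(aa^T)^\circ P_r(bb^T)^\circ\big),$$
where $a$ and $b$ run over the columns of $A_s$. We have $\|P_ra\|^2\prec1/n$ and $|a^TP_rb|\prec1/n$. The second bound includes the case $a=b$, because $P_r$ is traceless. Expanding $\varphi$ gives $|\varphi(a,b)|\prec n^{-2}$.

For distinct columns, $\varphi$ has mean zero in each argument. Terms that belong to different unordered pairs are therefore uncorrelated. So the off-diagonal and the diagonal parts of the sum are both $\prec m/n^2$. The entries of this pattern are thus $\prec n^{-2}$, and its norm is $\prec R/n^2\le\zeta^2\lesssim\delta/m$.

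The only remaining pattern is $r=s=t=u$, which is the sum subtracted in (I3). ∎

For the sharp constant we use a theorem of Bandeira, Boedihardjo, and van Handel [2, section 2]. Let $H=H_0+\sum g_iH_i$ be a symmetric $d\times d$ matrix, where the $g_i$ are independent standard Gaussian variables. Let $H_{\rm free}=H_0\otimes1+\sum H_i\otimes s_i$, where the $s_i$ are free semicircular elements. Let $w^2$ be the norm of the covariance matrix of the entries of $H$. Then, with probability at least $1-e^{-u^2}$, every eigenvalue of $H$ lies within
$$O\big(\sqrt{w\,v(H)}\,(\log d)^{3/4}+wu\big)\tag{5.3}$$
of the spectrum of $H_{\rm free}$.

**Lemma 5.3.** *Condition (I5) holds w.o.p.*

*Proof.* Put $\gamma=\sum M_rN_r/(IJ)\le1-\varepsilon$. Conditionally on $B$, the map $\mathsf K=\mathsf K_{A,B}=\sum g_i\mathsf K_i$ is linear in the entries of $A$, and
$$\mathbb E\|\mathsf KC\|_F^2=\sum_r\|C_rB_r^T\|_F^2,\qquad\mathbb E\|\mathsf K^TZ\|_F^2=\sum_r\frac{M_r}I\|ZB_r\|_F^2 .$$
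By (I1), $\|\mathbb E\mathsf K^T\mathsf K-\mathrm{Id}\|=o(1)$. By Lemma 3.1(2),
$$\Big\|\sum_r\frac{M_r}IB_rB_r^T-\gamma\,\mathrm{Id}\Big\|\prec\sqrt{R(m/n)^3}+m/n\lesssim\delta ,$$
so $\|\mathbb E\mathsf K\mathsf K^T\|\le\gamma+o(1)$. The matrices $\mathsf K_i$ have disjoint supports. Hence the covariance of the entries of $\mathsf K$ has norm $\max_r\|B_r\|_F^2/I\lesssim\delta^2$.

Realize $s_i=l_i+l_i^*$, where the $l_i$ are isometries with orthogonal ranges and $l_i^*$ are their adjoints. The operator $\sum\mathsf K_i\otimes l_i$ multiplies all lengths by $1+o(1)$. The operator $\sum\mathsf K_i\otimes l_i^*$ has norm at most $\sqrt\gamma+o(1)$. So $\mathsf K_{\rm free}$ multiplies all lengths by factors in $[1-\sqrt\gamma-o(1),\,1+\sqrt\gamma+o(1)]$.

Apply (5.3) with $u=L$ to
$$H=\begin{bmatrix}0&\mathsf K\\\mathsf K^T&\mathrm{Id}\end{bmatrix}.$$
The error is $o(1)$. By a Schur complement, the positive spectrum of $H$ is the image of the spectrum of $\mathsf K^T\mathsf K$ under $x\mapsto\frac12+\sqrt{\frac14+x}$. In particular it lies in $[1,\infty)$. The same holds for the free operators. So the singular values of $\mathsf K$ lie within $o(1)$ of $[1-\sqrt\gamma,1+\sqrt\gamma]\subset[\varepsilon/2,2]$.

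For the second part of (I5), condition on $A_r$ and $B_r$. The projected factors with $s\ne r$ are Gaussian in dimensions $(1-o(1))I$ and $(1-o(1))J$, and the same argument applies. ∎

**Lemma 5.4.** *For generic complex $A$ and $B$, every rank-1 matrix in $\mathcal W$ lies in one of the spaces $U_r\otimes V_r$.*

*Proof.* A block diagonal matrix of rank 1 has a single nonzero block. So it suffices to show that, generically, no block diagonal $C$ of rank $\rho\ge2$ satisfies $\operatorname{rank}(ACB^T)=1$. The set of block diagonal matrices of rank $\rho$ has dimension at most
$$\min\{2\kappa m\rho,\ (1-\varepsilon)IJ\}.\tag{5.4}$$

Fix such a $C$. A rank factorization of $C$ gives $ACB^T=A'B'^T$, where $(A',B')\in\mathbb C^{I\times\rho}\times\mathbb C^{J\times\rho}$ is a surjective linear image of $(A,B)$. The conditions $\operatorname{rank}A'=j\ge1$ and $\operatorname{rank}(A'B'^T)=1$ have codimension
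$$(I-j)(\rho-j)+(j-1)(J-1).$$
There are three cases.

- If $\rho\ge I+J$, the codimension is at least $(I-1)(J-1)$.
- If $\rho<I+J$ and $j\le I/2$, it is at least $n(\rho-1)/2\ge n\rho/4$.
- If $\rho<I+J$ and $j>I/2$, it is at least $n^2/4\ge n\rho/(8\kappa)$.

Since $m\le\delta^2n$, the codimension exceeds (5.4) in every case. The pairs $(A,B)$ that admit such a $C$ therefore lie in a proper subvariety. ∎

*Proof of Theorem 2.3.* Item 1 follows from Lemmas 5.1–5.3.

For item 2, let $\mathcal X$ be the set of tuples $(U_r,V_r,\mathcal T_r)_r$, where $U_r$ and $V_r$ are complex subspaces of dimensions $M_r$ and $N_r$, and $\mathcal T_r\in U_r\otimes V_r\otimes\mathbb C^K$. This is a vector bundle over a product of Grassmannians, so it is smooth and irreducible. Let $\psi$ map a tuple to $\sum\mathcal T_r$. A generic $x\in\mathcal X$ has the following properties.

- **(a)** All $\mathcal T_r$ are nonzero, the sum defining $\mathcal W$ is direct, and the conclusion of Lemma 5.4 holds. Directness follows from Lemma 5.3.
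- **(b)** If the image under $d\psi_x$ of a tangent vector vanishes on the last batch of slices, then that vector does not move any $U_r$ or $V_r$. This is a Zariski open condition, and Lemma 4.4(3) provides a point at which it holds.
- **(c)** The image of $d\psi_x$ is the Zariski tangent space of $\overline{\psi(\mathcal X)}$ at $\psi(x)$. This follows from generic smoothness.

Let $x'=(U_r',V_r',\mathcal T_r')_r$ be any point with $\psi(x')=\psi(x)$. Choose a slice $k$ outside the last batch, and let $Z\in U_r'\otimes V_r'$. The tensor $Z\otimes e_k$ lies in the image of $d\psi_{x'}$. By (c), it lies in the image of $d\psi_x$. By (b), it arises from a variation of the cores alone, so $Z\in\mathcal W$.

Thus $U_r'\otimes V_r'\subseteq\mathcal W$. The rank-1 matrices in $U_r'\otimes V_r'$ form an irreducible set that spans this space. By (a), there is an index $\pi(r)$ with
$$U_r'\otimes V_r'\subseteq U_{\pi(r)}\otimes V_{\pi(r)} .$$
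Directness gives $\mathcal T_s=\sum_{\pi(r)=s}\mathcal T_r'$. No $\mathcal T_s$ vanishes, so $\pi$ is surjective and hence bijective. Therefore $\mathcal T_r'=\mathcal T_{\pi(r)}$ for all $r$.

The exceptional factors and cores lie in a proper algebraic subset, which has measure zero over both $\mathbb C$ and $\mathbb R$. ∎

## 6. Conclusion

For random terms of comparable size, the full column rank assumption can be removed from the computation of ML rank-$(M_r,N_r,\cdot)$ decompositions. In the range of Corollary 2.4, uniqueness and polynomial-time computation have the same threshold $\sum M_rN_r=IJ$ to first order. The number and sizes of the terms are found from the data, and a constant signal-to-noise ratio suffices for stable recovery.

Some questions remain open. The uniqueness statement is generic, but the algorithmic guarantee uses the Gaussian distribution of the cores. Blocks of very different sizes, and blocks of size proportional to $n$, are not covered. We also have not shown that about $\omega^2$ slices are necessary for efficient computation, although for rank-1 terms of cubic tensors this agrees with the low-degree threshold in [22].
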